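\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Restarted Halpern PDHG for Convex Quadratic Constraints:\\ Near-Optimal Matrix--Vector Complexity without Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the auxiliary-variable splitting of cuPDQPx, and its linear convergence on every solvable convex quadratic program, extend to convex quadratic constraints.
The splitting extends: one auxiliary variable per constraint gives an explicit, firmly nonexpansive iteration whose constant step sizes do not involve the multipliers.
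The error bound behind linear convergence does not extend, and we replace it with a weight update at restarts and a multilevel polynomial preconditioner.
For a fixed number of constraints, the resulting method solves every solvable instance to accuracy $\eps$ with $O(\kappa\log^2(1/\eps))$ matrix--vector products, in any dimension. Here $\kappa$ bounds the spread of the nonzero eigenvalues of the partial sums of the Hessians.
No constraint qualification, strong convexity, or strict complementarity is needed.
To our knowledge, the best previous dimension-free bound for this class is of order $\eps^{-1/2}$.
The dependence on $\kappa$ is optimal, and the analogous statement for smooth convex constraints is false.
\end{abstract}

\section{Introduction}

Convex quadratically constrained quadratic programming (QCQP) arises when a quadratic quantity is capped: the variance of a portfolio, the misfit of a regression, or the terminal energy of a controlled system.
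Interior-point methods solve these problems in a number of iterations logarithmic in the accuracy, but they usually factor a large matrix in each iteration.

For quadratic programming (QP), first-order methods achieve logarithmic dependence on the accuracy using only matrix--vector products.
The solver cuPDQPx of Lu, Peng, and Yang~\cite{cupdqpx} applies the primal--dual hybrid gradient method (PDHG) to a formulation with an auxiliary variable, whose proximal metric is the Hessian itself.
Its updates are explicit and its step sizes come from matrix norms. With Halpern restarts, it converges linearly on every solvable QP, even when the Hessian is singular.

In this paper, we ask whether these properties survive when the quadratic terms move into the constraints.
There are two obstacles. Each Hessian is now scaled by an unknown multiplier, and the optimality conditions are no longer polyhedral.
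Our contributions are the following.

\begin{enumerate}
\item \textbf{An explicit splitting for quadratic constraints.}
We let each multiplier set the averaging weight of its own auxiliary variable. The iteration is firmly nonexpansive under a step-size condition on the data alone. Its reflected Halpern version has last-iterate KKT residual $O(1/k)$ (Theorem~\ref{thm:halpern}).

\item \textbf{Polylogarithmic complexity on every solvable instance.}
Our main result (Theorem~\ref{thm:main}) is that $\widetilde O(\sqrt m\,(\kappa+m_q\sqrt\kappa))$ passes over the matrices suffice for $m$ constraints, $m_q$ of them quadratic. The condition number $\kappa$ depends only on the matrices. The accuracy and the scale of the data enter through logarithms, and optimal multipliers need not exist.

\item \textbf{Lower bounds.}
For fixed $m$, the deterministic matrix--vector complexity of convex QCQP is $\min\{\kappa,\eps^{-1/2}\}$ up to logarithmic factors (Theorem~\ref{thm:lower}). Thus the first constraint raises the familiar $\sqrt\kappa$ to $\kappa$, and further constraints leave the exponent unchanged. With one well-conditioned nonquadratic constraint, polynomial dependence on $1/\eps$ is unavoidable (Theorem~\ref{thm:smooth}).
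\end{enumerate}

\subsection{Problem formulation and notation}

For $m\ge1$ and a nonempty closed convex set $X\subseteq\R^n$, the problem is
\begin{equation}\label{eq:qcqp}
\min_{x\in X}\ g_0(x)\quad\text{s.t.}\quad g_i(x)\le0\quad(1\le i\le m),
\qquad g_i(x):=\tfrac12x^\top Q_ix+a_i^\top x-b_i,
\end{equation}
where $Q_i\succeq0$ and $b_0=0$.
The constraints with $i>m_q$ are linear, and their vectors $a_i^\top$ are the rows of a matrix $A$. One may always take $m_q=m$.
We write $\norm v_S^2=v^\top Sv$ and fix $\lambda_0=1$.
For $\mu\ge0$, a pair $(x,\lambda)$ with $x$ feasible and $\lambda\ge0$ is \emph{$\mu$-central} if
\[
0\in\sum_{i=0}^m\lambda_i\nabla g_i(x)+N_X(x),\qquad -\lambda_ig_i(x)=\mu\quad(1\le i\le m).
\]
The $0$-central pairs are the KKT points.
An \emph{$\eps$-solution}, for $\eps\in(0,1)$, is a point $x\in X$ with $g_i(x)\le\eps$ for $i\ge1$ and with $g_0(x)$ at most $\eps$ above the optimal value.

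A \emph{round} is one product with each of $Q_0,\dots,Q_{m_q}$, $A$, and $A^\top$. Arithmetic is exact.
Put $B_i=Q_i$ for $i\le m_q$ and $B_i=a_ia_i^\top$ for $i>m_q$.
We assume that numbers $L>0$ and $\kappa\ge2$ are given such that
\begin{equation}\label{eq:kappa}
\operatorname{spec}\Big(\sum_{i\in \mathcal I}B_i\Big)\subseteq\{0\}\cup[L/\kappa,L]
\qquad\text{for every }\mathcal I\subseteq\{0,\dots,m\}.
\end{equation}
Such numbers exist for every instance. When $m_q=m$, they depend only on the Hessians.

An instance is \emph{normalized} if $X=\R^n$, $L\le1$, $\norm{a_i}\le1$, $|b_i|\le1$, and some optimal solution lies in the unit ball. Variable bounds are then listed as linear constraints.
Given a bound on the norm of a solution, we can normalize by rescaling $x$ and then multiplying $g_0,\dots,g_{m_q}$ by $c^2$ and the other $g_i$ by $c$, for a small $c>0$. This rescales $\eps$ and preserves $\kappa$.

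\subsection{PDHG for QCQP: Challenges and Existing Approaches}

For QP with Hessian $Q$, the method of~\cite{cupdqpx} replaces $Qx$ in the primal step by $Qw$, where
\[
w^+=\frac{w+\beta(2x^+-x)}{1+\beta},\qquad \tau\beta Q+\tau\sigma A^\top A\preceq I,
\]
and $\tau,\sigma,\beta$ are the step sizes.
For QCQP, the Hessian of the Lagrangian is $\sum_i\lambda_iQ_i$, so no fixed steps satisfy this condition for all multipliers.
Existing primal--dual methods use a multiplier bound or backtracking~\cite{hamedani,aybat}.
Conic solvers~\cite{pdcs,cqp} avoid this difficulty, but the usual second-order cone reformulation needs factors $Q_i=F_i^\top F_i$.

The linear convergence proof in~\cite{cupdqpx} uses an error bound for polyhedral multifunctions. Such a bound fails already for
\[
\min\ \tfrac12x_1^2\quad\text{s.t.}\quad\tfrac12x_2^2\le x_1 .
\]
Here Slater's condition holds, and all nonzero eigenvalues in~\eqref{eq:kappa} equal one.
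Yet $x=(s^2/2,s)$ with $\lambda=s^2/2$ has KKT residual $s^3/2$ and is at distance at least $s$ from the only KKT point.

\subsection{Related literature}

\paragraph{Function-constrained first-order methods.}
Nesterov's minimax scheme~\cite[Section~2.3]{nesterov}, with bisection on the optimal value, solves normalized instances with $O(\eps^{-1/2}\log(2/\eps))$ gradient evaluations. See also~\cite{zhanglan,xu}.
Known linear rates require more. Those of~\cite{zhanglan,xu} assume strong convexity and depend polynomially on a multiplier bound.
Those of~\cite{aybat,cqp,wang} assume an error bound, strict complementarity, or related regularity.
For a strongly convex objective with linear equality constraints, the optimal rate is known~\cite{scaman,salim}. Our quadratic lower bound adapts the construction used there.

\paragraph{First-order methods along the central path.}
ABIP~\cite{abip} follows a barrier path with ADMM, and Xiong and Freund~\cite{xiong} rescale PDHG by a central-path Hessian.
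Our restart rule uses both ideas, with the classical short-step schedule~\cite{nn}.
What we add is a rescaling whose cost is polylogarithmic in the barrier parameter and independent of the dimension.

\paragraph{Weight-independent conditioning.}
Grouping weights into layers goes back to Vavasis and Ye~\cite{vy}, and an iterative version for least squares appears in~\cite{bv}.
Basis preconditioners for linear programming have weight-independent quality~\cite{mot}, but they require solves with a basis.
Cole et al.~\cite{cole} give a first-order method for linear programming that depends polynomially on a condition number of the matrix and logarithmically on the other data.
Our preconditioner has the additive form of Bramble, Pasciak, and Xu~\cite{bpx}, with kernels of partial sums in place of coarse grids.

\subsection{Paper organization}

Section~\ref{sec:splitting} develops the splitting.
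Section~\ref{sec:restart} adds the restart rule and the preconditioner and proves the main theorem.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} discusses limitations.

\section{Auxiliary-Variable Splitting for Quadratic Constraints}\label{sec:splitting}

We include a barrier parameter $\mu\ge0$ for use in Section~\ref{sec:restart}. The basic method has $\mu=0$.

\subsection{Primal--dual splitting scheme}

For $\lambda>0$,
\[
\tfrac\lambda2\,x^\top Qx=\max_u\Big\{x^\top Qu-\frac{\norm u_Q^2}{2\lambda}\Big\}.
\]
The expression in braces is jointly concave in $(u,\lambda)$, and its coupling with $x$ does not contain $\lambda$.
We use this identity for each $Q_i$ and apply PDHG~\cite{cp} with metric $M\succ0$ for $x$, metric $Q_i/\beta_i$ for $u_i$, and step $\sigma_i$ for $\lambda_i$, where $\beta_i,\sigma_i>0$.
For $z=(x,u_0,\dots,u_m,\lambda_1,\dots,\lambda_m)$, define $T(z)=z^+$ by
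\begin{equation}\label{eq:iter}
\begin{aligned}
x^+&=\argmin_{y\in X}\Big\{\sum_{i=0}^m\ip{Q_iu_i+\lambda_ia_i}{y}+\tfrac12\norm{y-x}_M^2\Big\},\qquad \bar x=2x^+-x,\\
p_i&=u_i+\beta_i\bar x,\qquad q_i=\lambda_i+\sigma_i(a_i^\top\bar x-b_i),\\
\lambda_i^+&=\argmin_{t\ge0}\Big\{\frac{\norm{p_i}_{Q_i}^2}{2(t+\beta_i)}+\frac{(t-q_i)^2}{2\sigma_i}-\mu\log t\Big\}\qquad(i\ge1),\\
w_i^+&=\frac{p_i}{\lambda_i^++\beta_i},\qquad u_i^+=\lambda_i^+w_i^+\qquad(i\ge0).
\end{aligned}
\end{equation}
The logarithm is omitted when $\mu=0$.
The scalar problem is strongly convex. It leads to a cubic equation when $\mu=0$, as is known for perspective functions~\cite{cm}, and to a quartic otherwise.
For $M=I/\tau$, the primal step is a projection onto $X$.
If the vectors $Q_iu_i$ are stored, the remaining work is one round. Linear constraints need no $u_i$.

\paragraph{Proximal point interpretation.}
Suppose that $x\in X$, $v\in N_X(x)$, $u_i=\lambda_iw_i$, and that $\lambda_i,s_i\ge0$ satisfy $\lambda_is_i=\mu$ for $i\ge1$.
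Let $\mathcal F(z)$ consist of all vectors $f$ obtained from such $(v,w,s)$ by
\[
f_x=v+\sum_{i=0}^m(Q_iu_i+\lambda_ia_i),\quad
f_{u_i}=Q_i(w_i-x),\quad
f_{\lambda_i}=b_i-a_i^\top x-\tfrac12\norm{w_i}_{Q_i}^2-s_i .
\]
Let $P$ be the symmetric matrix of the quadratic form
\begin{equation}\label{eq:P}
\begin{aligned}
\ip z{Pz}&=|z|^2-2\Big\langle x,\sum_{i=0}^mQ_iu_i+\sum_{i=1}^m\lambda_ia_i\Big\rangle,\\
|z|^2&:=\norm x_M^2+\sum_{i=0}^m\frac{\norm{u_i}_{Q_i}^2}{\beta_i}+\sum_{i=1}^m\frac{\lambda_i^2}{\sigma_i}.
\end{aligned}
\end{equation}

\begin{prop}\label{prop:ppm}
We have $P(z-T(z))\in\mathcal F(T(z))$ for all $z$. Moreover, $P\succeq0$ if and only if
\begin{equation}\label{eq:step}
M_0:=M-\sum_{i=0}^m\beta_iQ_i-\sum_{i=1}^m\sigma_ia_ia_i^\top\succeq0,
\end{equation}
and in that case $T$ is firmly nonexpansive in $\norm\cdot_P$.
Each $\mu$-central pair $(x^\star,\lambda^\star)$ gives a fixed point $z^\star$ of $T$ with $u_i^\star=\lambda_i^\star x^\star$.
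\end{prop}

\begin{proof}
The optimality conditions and the last line of~\eqref{eq:iter} read
\[
\begin{gathered}
M(x-x^+)-\sum_{i=0}^m(Q_iu_i+\lambda_ia_i)\in N_X(x^+),\qquad
\frac{u_i-u_i^+}{\beta_i}=w_i^+-\bar x,\\
\frac{\lambda_i-\lambda_i^+}{\sigma_i}=b_i-a_i^\top\bar x-\tfrac12\norm{w_i^+}_{Q_i}^2-s_i^+,
\qquad s_i^+\ge0,\quad\lambda_i^+s_i^+=\mu.
\end{gathered}
\]
Substituting them into $P(z-z^+)$ gives the inclusion.
They hold with $z=z^+=z^\star$, $w_i^+=x^\star$, and $s_i^+=-g_i(x^\star)$, so $z^\star$ is fixed.
The criterion~\eqref{eq:step} follows from
\begin{equation}\label{eq:squares}
\ip z{Pz}=x^\top M_0x+\sum_{i=0}^m\frac{\norm{u_i-\beta_ix}_{Q_i}^2}{\beta_i}+\sum_{i=1}^m\frac{(\lambda_i-\sigma_ia_i^\top x)^2}{\sigma_i}.
\end{equation}

Let $f\in\mathcal F(z)$ and $f'\in\mathcal F(z')$. Since
$u_i-u_i'=\frac{\lambda_i+\lambda_i'}2(w_i-w_i')+\frac{\lambda_i-\lambda_i'}2(w_i+w_i')$, we obtain
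\begin{equation}\label{eq:mono}
\ip{f-f'}{z-z'}=\ip{v-v'}{x-x'}+\sum_{i=0}^m\frac{\lambda_i+\lambda_i'}2\norm{w_i-w_i'}_{Q_i}^2-\sum_{i=1}^m(s_i-s_i')(\lambda_i-\lambda_i').
\end{equation}
Each product in the last sum is nonpositive because $\lambda_is_i=\lambda_i's_i'$. Hence $\mathcal F$ is monotone.
Monotonicity at $T(z)$ and $T(z')$ gives $\norm{T(z)-T(z')}_P^2\le\ip{T(z)-T(z')}{P(z-z')}$.
\end{proof}

If $\mu=0$ and $Q_i=F_i^\top F_i$, then $(x,F_iu_i,\lambda_i)$ follows ordinary PDHG on a formulation with paraboloid constraints. The iteration~\eqref{eq:iter} runs that method without the factors.

\subsection{Reflected Halpern scheme}

As in~\cite{luyang,cupdqpx}, we iterate
\begin{equation}\label{eq:halpern}
z^{k+1}=\frac{k+1}{k+2}\big(2T(z^k)-z^k\big)+\frac1{k+2}z^0 .
\end{equation}

\begin{theorem}\label{thm:halpern}
Assume~\eqref{eq:step}, let $z^\star$ be as in Proposition~\ref{prop:ppm}, and put $R=\norm{z^0-z^\star}_P$.
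Let $(x,u,\lambda)=T(z^k)$, let $w$ be computed in that step, and let $f=P(z^k-T(z^k))$.
Then $\norm{T(z^k)-z^\star}_P\le R$ and
\begin{equation}\label{eq:res}
\norm{f_x}_{M^{-1}}\le\frac R{k+1},\qquad
\sum_{i=0}^m\beta_i\norm{w_i-x}_{Q_i}^2+\sum_{i=1}^m\sigma_if_{\lambda_i}^2\le\frac{R^2}{(k+1)^2}.
\end{equation}
If $\mu=0$ and $M_0\succ0$, then
\[
\dist\Big(0,\sum_{i=0}^m\lambda_i\nabla g_i(x)+N_X(x)\Big)+\max_{i\ge1}\big|\min\{\lambda_i,-g_i(x)\}\big|=O(1/k).
\]
\end{theorem}

\begin{proof}
Lieder~\cite{lieder} proved that the Halpern iterates of a nonexpansive map $S$ on a Hilbert space, with anchor weights $1/(k+2)$, satisfy $\norm{z^k-S(z^k)}\le2\norm{z^0-z^\star}/(k+1)$ for every fixed point $z^\star$.
Following~\cite{cupdqpx}, we apply this to $2T-I$ on the quotient by $\ker P$ and get $\norm{z^k-T(z^k)}_P\le R/(k+1)$.
By induction, $z^k$ and $T(z^k)$ stay within $P$-distance $R$ of $z^\star$.

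It follows that $\ip fh\le R\norm h_P/(k+1)$ for all $h$.
The choices $h=(M^{-1}f_x,0,0)$ and $h=(0,(\beta_i(w_i-x))_i,(\sigma_if_{\lambda_i})_i)$ give~\eqref{eq:res}.
By the definition of $\mathcal F$,
\begin{equation}\label{eq:kkt}
\begin{aligned}
v+\sum_{i=0}^m\lambda_i\nabla g_i(x)&=f_x+\sum_{i=0}^m\lambda_iQ_i(x-w_i),\\
g_i(x)+s_i&=-f_{\lambda_i}+\tfrac12\ip{x+w_i}{Q_i(x-w_i)}.
\end{aligned}
\end{equation}
If $M_0\succ0$, then~\eqref{eq:squares} bounds $x$ and $\lambda$ uniformly in $k$, so both right-hand sides are $O(1/k)$.
For $\mu=0$ we also have $\min\{\lambda_i,s_i\}=0$, which proves the last claim.
\end{proof}

\section{Restarts, Weights, and Preconditioning}\label{sec:restart}

From now on $X=\R^n$. We first give a restart rule that converges linearly whenever a suitable primal metric is available. We then build that metric from matrix--vector products.

\subsection{Restart and weight update}

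For a triple $(x,\lambda,\mu)$ with $\lambda>0$ and $\mu>0$, set $\phi_i=\lambda_ig_i/\mu$ and
\[
H=\sum_{i=0}^m\nabla^2\phi_i+\sum_{i=1}^m\nabla\phi_i(x)\nabla\phi_i(x)^\top,\qquad
\Delta^2=\Big\|\sum_{i=0}^m\nabla\phi_i(x)\Big\|_{H^{-1}}^2+\sum_{i=1}^m\big(1+\phi_i(x)\big)^2,
\]
with $\Delta=\infty$ if $H$ is singular.
Fix $\chi\ge1$, and let
\[
\rho=\frac1{400},\qquad \eta=\frac{\rho}{2\sqrt m},\qquad\theta=\frac1{2\sqrt\chi},\qquad N=\lceil416\sqrt\chi\,\rceil.
\]
One restart window consists of the following steps.

\begin{enumerate}
\item Choose a matrix $G$ with $H\preceq G\preceq\chi H$.
\item Run~\eqref{eq:halpern} on the functions $d\mapsto\phi_i(x+d)$, with barrier parameter $1$, steps $\beta_i=\sigma_i=\theta$, metric $M=4\theta G$, and anchor $z^0=(0,0,\mathbf1)$. Let $(\tilde x,\tilde u,\tilde\lambda)=T(z^{N-1})$.
\item Set $x\leftarrow x+\tilde x$, $\lambda_i\leftarrow\lambda_i\tilde\lambda_i$, and $\mu\leftarrow\mu/(1+\eta)$.
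\end{enumerate}
In the original scaling, a restart moves the origin to the anchor and sets $\beta_i=\theta\lambda_i$ and $\sigma_i=\theta\lambda_i^2/\mu$.

\begin{theorem}\label{thm:restart}
Suppose that a $\mu$-central pair exists for every $\mu>0$ and that the initial triple has $\Delta\le\rho$.
Then $\Delta\le\rho$ at the start of every window.
At each such time, $x$ is strictly feasible and $g_0(x)$ is within $2m\mu$ of the optimal value. In addition, $\lambda_i\le2\lambda_i^\star$ for the $\mu$-central multipliers $\lambda^\star$.
\end{theorem}

\begin{proof}
The quantity $\Delta$ is unchanged by the translation and scaling in Step~2. We may therefore assume $x=0$, $\lambda=\mathbf1$, and $\mu=1$, so that $H=\sum_{i\ge0}Q_i+\sum_{i\ge1}a_ia_i^\top$.
Suppose that $\Delta\le\rho$, and let $(x^\star,\lambda^\star)$ be $1$-central.

\emph{Distance to the central pair.}
Put $D^2=\norm{x^\star}_H^2+\norm{\lambda^\star-\mathbf1}^2$ and $\xi_i=|\lambda_i^\star-1|/\sqrt{\lambda_i^\star}$.
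Taking $w=0$ and $s=\mathbf1$ shows that $f^0=(\sum_{i\ge0}a_i,\,0,\,b-\mathbf1)\in\mathcal F(z^0)$.
Since $0\in\mathcal F(z^\star)$, identity~\eqref{eq:mono} gives
\[
E^2:=\sum_{i=0}^m\frac{1+\lambda_i^\star}2\norm{x^\star}_{Q_i}^2+\sum_{i=1}^m\xi_i^2=\ip{f^0}{z^0-z^\star}\le\rho D .
\]
Both $|\lambda_i^\star-1|$ and $|1-1/\lambda_i^\star|$ are at most $\xi_i+\xi_i^2$.
The equation $g_i(x^\star)=-1/\lambda_i^\star$ can be written as
\[
a_i^\top x^\star=(1-1/\lambda_i^\star)+(b_i-1)-\tfrac12\norm{x^\star}_{Q_i}^2 .
\]
Hence the vectors $(\norm{x^\star}_{Q_i})_{i\ge0}$, $(a_i^\top x^\star)_{i\ge1}$, and $\lambda^\star-\mathbf1$ have norms at most $\sqrt2E$, $E+\rho+E^2$, and $E+E^2$, respectively. Therefore
\[
D\le2E+\rho+\sqrt2E^2\le(D/2+2\rho)+\rho+\sqrt2\rho D,
\]
and so $D\le7\rho$. In particular, $\lambda_i^\star\ge1/2$.

Strict feasibility follows from $|1+g_i(0)|\le\rho$.
By convexity,
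\[
g_0(0)-g_0(x^\star)\le-a_0^\top x^\star=-\ip{f_x^0}{x^\star}+\sum_{i=1}^ma_i^\top x^\star\le(\rho+\sqrt m)D\le m.
\]
By weak duality, $g_0(x^\star)$ is within $m$ of the optimal value. This proves the bound on the objective.

\emph{The Halpern window.}
We have $4\theta H\preceq M\preceq H/\theta$, so~\eqref{eq:step} holds.
The coupling term in~\eqref{eq:P} is at most $|z|^2/2$ in absolute value, so $\frac12|z|^2\le\norm z_P^2\le\frac32|z|^2$.
As $(\lambda_i^\star)^2\le1.04$, we have $\theta|z^0-z^\star|^2\le2.04D^2\le100\rho^2$.
Thus $\sqrt\theta R\le13\rho$ in Theorem~\ref{thm:halpern}, and the output $\tilde z$ satisfies
\[
\sqrt\theta\,|\tilde z-z^0|\le(1+\sqrt3)\,10\rho\le0.1 .
\]
It follows that $|\tilde\lambda_i-1|\le0.1$ and $\norm{\tilde w_i}_{Q_i}=\norm{\tilde u_i}_{Q_i}/\tilde\lambda_i\le1/9$.
With $r:=13\rho/(\theta N)\le\rho/16$, the bounds~\eqref{eq:res} imply
\[
\norm{f_x}_{H^{-1}}\le r,\qquad\sum_{i=0}^m\norm{\tilde w_i-\tilde x}_{Q_i}^2+\sum_{i=1}^mf_{\lambda_i}^2\le r^2 .
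\]
In particular, $\norm{\tilde x}_{Q_i}\le1/8$ for all $i$.

\emph{The next anchor.}
Let $\tilde H$ and $\tilde\Delta$ belong to the triple $(\tilde x,\tilde\lambda,1)$.
Since $|(\nabla g_i(\tilde x)-a_i)^\top d|\le\frac18\norm d_{Q_i}$, we have
\[
\norm d_{\tilde H}\ge0.9\cdot\tfrac78\norm d_H\ge\tfrac34\norm d_H\qquad\text{for all }d.
\]
The first line of~\eqref{eq:kkt} then gives
$\norm{\sum_i\tilde\lambda_i\nabla g_i(\tilde x)}_{\tilde H^{-1}}\le\frac43(r+1.1r)=2.8r$.
The second line, with $s_i=1/\tilde\lambda_i$, gives
\[
|1+\tilde\lambda_ig_i(\tilde x)|\le1.1\big(|f_{\lambda_i}|+\tfrac18\norm{\tilde x-\tilde w_i}_{Q_i}\big),
\]
and this vector has norm at most $1.3r$. Hence $\tilde\Delta\le4r\le\rho/4$.

Finally, reducing $\mu$ multiplies each $\phi_i$ by $1+\eta$ and replaces $\tilde H$ by a matrix at least $(1+\eta)\tilde H$.
The new value of $\Delta$ is therefore at most $(1+\eta)\tilde\Delta+\eta\sqrt m\le\rho$.
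\end{proof}

\subsection{Multilevel preconditioning}

The weights of the matrices $B_i$ in $H$ can differ by powers of $1/\mu$. A scalar metric $G$ would then force $\chi$ to grow polynomially.
The next lemma gives a metric whose quality does not depend on the weights.
The idea is to write a weighted sum as a positive combination of nested unweighted sums, and then to replace each of these by the projector onto its range. These projectors commute, although the $B_i$ need not, so the result has an explicit inverse.

\begin{lemma}\label{lem:precond}
Assume~\eqref{eq:kappa}. Let $W=\nu I+\sum_{i=0}^m\omega_iB_i$ with $\nu>0$ and $\omega_i\ge0$, and put $\ell_0=\log(3+L\max_i\omega_i/\nu)$.
There is a matrix $C\succ0$ with
\[
W\preceq C^{-1}\preceq4\kappa W
\]
that can be applied to a vector in $O(\sqrt\kappa\,\ell_0\min\{m,\ell_0\})$ rounds.
\end{lemma}

\begin{proof}
By absorbing $L$ into the weights, we may assume $L=1$.
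Round each $\omega_i$ up to the nearest number $\omega_i'$ in $\{\nu,2\nu,4\nu,\dots\}$, and let $W'$ be the resulting matrix.
Since $\omega_i'\le2\omega_i+\nu$ and $\sum_iB_i\preceq I$, we have $W\preceq W'\preceq2W$.

Let $\gamma_1>\dots>\gamma_J$ be the distinct rounded weights, so that $J=O(\min\{m,\ell_0\})$, and put $\gamma_{J+1}=0$.
Let $S_j=\sum_{i:\,\omega_i'\ge\gamma_j}B_i$, and let $\Pi_j$ be the orthogonal projector onto its range.
By~\eqref{eq:kappa}, $S_j\preceq\Pi_j\preceq\kappa S_j$. Therefore
\[
W'=\nu I+\sum_{j=1}^J(\gamma_j-\gamma_{j+1})S_j\ \preceq\
\widehat W:=\nu I+\sum_{j=1}^J(\gamma_j-\gamma_{j+1})\Pi_j\ \preceq\ \kappa W'.
\]
The ranges of the $\Pi_j$ increase with $j$. With $\Pi_0=0$ and $\Pi_{J+1}=I$, the matrix $\widehat W$ acts as the scalar $\nu+\gamma_j$ on the range of $\Pi_j-\Pi_{j-1}$.
Setting $c_j=1/(\nu+\gamma_j)$, we obtain
\[
\widehat W^{-1}=c_1I+\sum_{j=1}^J(c_{j+1}-c_j)(I-\Pi_j),
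\]
in which all coefficients are positive.

Let $\psi$ be the square of the degree-$d$ Chebyshev polynomial of the interval $[1/\kappa,1]$, scaled so that $\psi(0)=1$.
On that interval, $0\le\psi\le4e^{-4d/\sqrt\kappa}$. Choose $d=O(\sqrt\kappa\,\ell_0)$ so that this bound is at most $c_1/c_{J+1}$.
Then $I-\Pi_j\preceq\psi(S_j)\preceq I-\Pi_j+(c_1/c_{J+1})I$.
Define $C$ by
\[
2C=c_1I+\sum_{j=1}^J(c_{j+1}-c_j)\,\psi(S_j).
\]
It satisfies $\widehat W^{-1}\preceq2C\preceq\widehat W^{-1}+c_1I\preceq2\widehat W^{-1}$.
Hence $W\preceq\widehat W\preceq C^{-1}\preceq2\widehat W\preceq4\kappa W$.
A product with $S_j$ takes one round, so a product with $C$ takes $2dJ$ rounds.
\end{proof}

\subsection{Initialization and total complexity}

The original problem need not have a central path. We therefore apply the method to
\begin{equation}\label{eq:penalty}
\min_{x\in\R^n,\ t\in\R^m}\ \frac\eps4g_0(x)+\sum_{i=1}^mt_i
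\quad\text{s.t.}\quad g_i(x)-t_i\le0,\quad -t_i\le0,\quad\tfrac12(\norm x^2-1)\le0 .
\end{equation}
This QCQP has $2m+1$ constraints, with multipliers denoted by $\lambda_i$, $\lambda_i'$, and $\nu$.
We start from
\[
\mu=400m,\qquad x=0,\qquad t_i=2\mu,\qquad\lambda_i=\lambda_i'=\tfrac12,\qquad\nu=2\mu,
\]
and stop as soon as $\mu\le\eps^2/(8(2m+1))$.

\begin{theorem}\label{thm:main}
Let~\eqref{eq:qcqp} be normalized and satisfy~\eqref{eq:kappa}, and put $\ell=\log(4m/\eps)$.
The restarted method applied to~\eqref{eq:penalty} can be run with $\chi=4\kappa$, and it returns an $\eps$-solution of~\eqref{eq:qcqp} after
\[
O\Big(\sqrt m\,\big(\kappa+m_q\sqrt\kappa\big)\,\ell^2\min\{m,\ell\}\Big)
\]
rounds, with an absolute implied constant.
It stores $O(m_q+1)$ vectors of length $n+m$, and the only nondiagonal linear systems it solves have order $m_q+1$.
\end{theorem}

\begin{proof}
\emph{Initialization.}
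Problem~\eqref{eq:penalty} is strictly feasible, and its logarithmic barrier problems have compact sublevel sets. Hence central pairs exist for all $\mu>0$.

At the starting point, the terms $1+\phi_i$ equal $-b_i/(2\mu)$ for the first $m$ constraints and vanish for the others.
The vector $\sum\nabla\phi_i$ has zero $t$-part, and its $x$-part has norm at most $m/\mu$.
The matrix $H$ is positive definite, and $\norm{(d,e)}_H^2\ge2\norm d^2$ for $(d,e)\in\R^n\times\R^m$.
Thus $\Delta\le m/\mu=\rho$, and Theorem~\ref{thm:restart} applies. There are $O(\sqrt m\,\ell)$ windows.

\emph{Accuracy.}
Let $x^\circ$ be a solution of~\eqref{eq:qcqp} in the unit ball. Then $(x^\circ,0)$ is feasible for~\eqref{eq:penalty}, so the final point satisfies
\[
\frac\eps4g_0(x)+\sum_{i=1}^mt_i\le\frac\eps4g_0(x^\circ)+\frac{\eps^2}4 .
\]
Since $t\ge0$, this gives $g_0(x)\le g_0(x^\circ)+\eps$.
Since $-1\le g_0\le3/2$ on the unit ball, it also gives $g_i(x)\le t_i\le5\eps/8+\eps^2/4\le\eps$.

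\emph{The metric.}
At an anchor, put $\alpha_i=\lambda_i^2/\mu$, $\alpha_i'=(\lambda_i')^2/\mu$, and $\omega_i=\alpha_i\alpha_i'/(\alpha_i+\alpha_i')$.
Write $y_i=\nabla g_i(x)^\top d$. Completing the square in each $e_i$ gives
\begin{equation}\label{eq:schur}
\mu\norm{(d,e)}_H^2=\norm d_W^2+\frac{\nu^2}\mu(x^\top d)^2+\sum_{i=1}^{m_q}\omega_iy_i^2
+\sum_{i=1}^m(\alpha_i+\alpha_i')\Big(e_i-\frac{\alpha_iy_i}{\alpha_i+\alpha_i'}\Big)^2,
\end{equation}
where
\[
W=\nu I+\frac\eps4Q_0+\sum_{i=1}^{m_q}\lambda_iQ_i+\sum_{i>m_q}\omega_ia_ia_i^\top.
\]
Define $G$ by replacing $W$ in~\eqref{eq:schur} with the matrix $C^{-1}$ of Lemma~\ref{lem:precond}. Then $H\preceq G\preceq4\kappa H$.

After the change of variables in the last sum of~\eqref{eq:schur}, the matrix $\mu G$ has two blocks. One is diagonal. The other is $C^{-1}$ plus a positive semidefinite matrix of rank at most $m_q+1$.
By the Woodbury formula, $m_q+1$ products with $C$ prepare the window. Each application of $G^{-1}$ then takes one product with $C$, one solve of order $m_q+1$, and $O(1)$ further rounds.
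A window therefore uses $O(m_q+\sqrt\kappa)$ products with $C$, and these dominate its number of rounds.

\emph{The spread of the weights.}
The central multipliers of the two constraints on $t_i$ sum to one, so Theorem~\ref{thm:restart} gives $\lambda_i\le2$. Hence $\omega_i\le4/\mu$.
The bound $\Delta\le\rho$ gives $\nu(1-\norm x^2)/2\ge(1-\rho)\mu$, so $\nu\ge\mu$.
Thus $\ell_0=O(\log(3+1/\mu))=O(\ell)$ in every window.
Multiplying the number of windows, the number of products with $C$ per window, and the cost in Lemma~\ref{lem:precond} proves the theorem.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We consider deterministic methods that know the vectors $a_i$ and $b$ and access the Hessians only through rounds.
The following resisting-oracle argument is standard~\cite{cdhs}.

\begin{lemma}\label{lem:hide}
Let $Q_0,Q_1$ be symmetric matrices on $\R^V$, and join two indices when either matrix has a nonzero entry for that pair.
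Let $a\in\R^V$ have support $V_0$.
For any deterministic method with $k$ rounds and any $n\ge|V|+2k+1$, there is an isometry $U:\R^V\to\R^n$ with the following property.
On the data $(UQ_0U^\top,UQ_1U^\top,Ua)$, the output $x$ has $(U^\top x)_j=0$ for every $j$ at distance more than $k$ from $V_0$.
\end{lemma}

\begin{proof}
Fix orthonormal columns for $V_0$. After seeing the queries of round $i$, fix the columns at distance $i$, orthogonal to all earlier columns and all queries so far.
Because later columns are also orthogonal to these queries, the answers depend only on the columns already fixed.
At the end, choose the remaining columns orthogonal to the output as well.
\end{proof}

\subsection{Quadratic constraints}

The instance below follows~\cite{scaman,salim}. We track the accuracy to locate the transition between $\kappa$ and $\eps^{-1/2}$.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge24$. Suppose that a deterministic method finds an $\eps$-solution in $k$ rounds for every normalized instance with $m=m_q=1$ that satisfies~\eqref{eq:kappa}. Then
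\[
k\ge\frac\kappa{192}\log\frac1{1100\,\kappa\sqrt\eps}.
\]
\end{theorem}

\begin{proof}
Put $K=\lfloor\sqrt{\kappa/24}\rfloor$, $d=\lfloor k/K\rfloor+1+K$, $h=1/(4K)$, and $\gamma=1/(3K^2)$.
The variables are $x_{j,t}$ for $1\le j\le3K$ and layers $1\le t\le d$, with constants $x_{j,0}=h$.
Let $I_t=\{1,\dots,K\}$ for odd $t$ and $I_t=\{2K+1,\dots,3K\}$ for even $t$. Define
\[
\hat g_0=\frac12\sum_{t=1}^d\sum_{j\in I_t}(x_{j,t}-x_{j,t-1})^2+\frac\gamma2\norm x^2,\qquad
\hat g_1=\frac12\sum_{t=1}^d\sum_{j=1}^{3K-1}(x_{j+1,t}-x_{j,t})^2 .
\]
The first Hessian has spectrum in $[\gamma,3]$. The nonzero eigenvalues of the second lie in $[4\sin^2(\pi/(6K)),4]\subseteq[\gamma,4]$.
Hence $g_i=(\hat g_i-\hat g_i(0))/8$ satisfies~\eqref{eq:kappa} with $L=1$.

Feasible points have $x_{j,t}=y_t$, and there $\hat g_0=\frac K2\sum_t\big((y_t-y_{t-1})^2+y_t^2/K^2\big)$.
The solution $x^\star$ is given by
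\[
y_t=h\,\frac{\cosh(\vartheta(d+\frac12-t))}{\cosh(\vartheta(d+\frac12))},\qquad2\sinh\frac\vartheta2=\frac1K .
\]
Since $1/(2K)\le\vartheta\le1/K$, we have $he^{-t/K}\le y_t\le2he^{-t/(2K)}$.
Thus $\norm{x^\star}^2\le12K^2h^2<1$, and the instance is normalized.

Apply Lemma~\ref{lem:hide}, and let $x$ be $U^\top$ times the output. It is an $\eps$-solution of the unrotated instance.
Each advance beyond the first layer takes more than $K$ steps in the graph, so $x$ vanishes on the last $K$ layers. Hence
\[
\norm{x-x^\star}^2\ge3K^2h^2e^{-2d/K}\ge\tfrac3{16}e^{-4-2k/K^2}.
\]

The test point $y_t=h(1-t/K)_+$ shows that $\hat g_0(x^\star)\le h^2$.
As $\hat g_0$ is nonnegative with $3$-Lipschitz gradient, $\norm{\nabla\hat g_0(x^\star)}\le\sqrt6h\le1/K$.
This gradient is orthogonal to the feasible subspace, and $\hat g_1(x)\le8\eps$ puts $x$ within $K\sqrt{48\eps}$ of that subspace.
Strong convexity now gives
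\[
\tfrac\gamma2\norm{x-x^\star}^2\le8\eps+\sqrt{48\eps}\le15\sqrt\eps.
\]
Combining the two bounds yields $e^{-2k/K^2}\le480e^4K^2\sqrt\eps\le1100\kappa\sqrt\eps$. Finally, $K^2\ge\kappa/96$.
\end{proof}

The problem class grows with $\kappa$, so we may replace $\kappa$ by $\min\{\kappa,\eps^{-1/2}/3000\}$ when $\eps$ is small. This gives the lower bound $\Omega(\min\{\kappa,\eps^{-1/2}\})$.
For fixed $m$, Theorem~\ref{thm:main} and Nesterov's scheme together match it up to logarithmic factors.

\subsection{Smooth constraints}

For a convex quadratic that is bounded below, the extreme nonzero eigenvalues are its smoothness and quadratic-growth constants.
Condition~\eqref{eq:kappa} therefore has a direct analogue for smooth convex functions. Theorem~\ref{thm:main} fails for that analogue.

\begin{theorem}\label{thm:smooth}
Consider a deterministic method that makes $k\ge1$ evaluations of function values and gradients.
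There is a problem $\min\{g_0:g_1\le0\}$, with its solution in the unit ball, such that:
\begin{enumerate}
\item each $g\in\{g_0,g_1,g_0+g_1\}$ is convex, has $6$-Lipschitz gradient, and satisfies $g-\min g\ge\frac18\dist(\cdot,\argmin g)^2$;
\item the output is not an $\eps$-solution for any $\eps<c_0k^{-8}$, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d=2k+3$ and $s=1/(12d(d+1))$.
On coordinates $0,\dots,d$, let $S=\operatorname{diag}(1,\operatorname{tridiag}(-1,2,-1))$ and $c=e_0+d^{-1/2}e_1$.
For an isometry $U$, define
\[
g_0(x)=\tfrac12\norm x^2-c^\top U^\top x,\qquad
g_1(x)=\tfrac12\big(\norm{U^\top x}_S-s\big)_+^2+\tfrac12\big(\norm x-2s\big)_+^2 .
\]
The function $g_1$ is convex with $5$-Lipschitz gradient, and $g_0$ and $g_0+g_1$ are $1$-strongly convex.
With $r=\sqrt{2g_1(x)}$, the point $sx/(s+r)$ is feasible and lies within $2r$ of $x$. This proves the first claim.

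The maximum of $c^\top y$ over vectors with $\norm y_S\le1$ supported on $\{0,\dots,j\}$ is
\[
v_j=\Big(1+\frac{j}{d(j+1)}\Big)^{1/2}<1.1,
\]
and $v_d-v_{k+1}\ge4s$.
For $j=d$, the maximizer $y^\circ=S^{-1}c/v_d$ has $\norm{y^\circ}^2\le2$.
Hence $sUy^\circ$ is feasible, and the optimal value is at most $s^2-sv_d$.

Each evaluation can be simulated with one product with $USU^\top$.
By Lemma~\ref{lem:hide}, we can choose $U$ so that $U^\top x$ is supported on $\{0,\dots,k+1\}$ for the output $x$.
If $g_1(x)\le\eps$, then $g_0(x)\ge-(s+\sqrt{2\eps})v_{k+1}$, which exceeds the optimal value by at least $3s^2-2\sqrt\eps$.
An $\eps$-solution therefore requires $\eps\ge s^4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The auxiliary-variable splitting extends to quadratic constraints with constant step sizes and without factoring the Hessians.
With reweighted restarts and a multilevel metric, it solves every solvable convex QCQP with a number of matrix--vector products that is polylogarithmic in the accuracy and optimal in $\kappa$.
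The proof needs no error bound, and the result depends on the constraints being quadratic.

We report no numerical experiments. The constants in Section~\ref{sec:restart} are far from practical, and the method needs a bound on $\kappa$, which can be large and hard to compute when there are many constraints.
For fixed $m$, one factor of $\log(1/\eps)$ separates the upper and lower bounds at high accuracy.
Closing this gap and finding the optimal dependence on $m$ remain open.

\begin{thebibliography}{99}\small

\bibitem{aybat} N.~S. Aybat and J.~Wang. Restarted accelerated primal-dual algorithms with adaptive stepsizes for nonlinear conic constrained convex optimization. arXiv:2605.29291, 2026.

\bibitem{bv} E.~Y. Bobrovnikova and S.~A. Vavasis. Accurate solution of weighted least squares by iterative methods. \emph{SIAM J. Matrix Anal. Appl.}, 22, 2001.

\bibitem{bpx} J.~H. Bramble, J.~E. Pasciak, and J.~Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55, 1990.

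\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.

\bibitem{cole} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A. V\'egh. A first order method for linear programming parameterized by circuit imbalance. \emph{IPCO}, 2024.

\bibitem{cm} P.~L. Combettes and C.~L. M\"uller. Perspective functions: Proximal calculus and applications in high-dimensional statistics. \emph{J. Math. Anal. Appl.}, 457, 2018.

\bibitem{hamedani} E.~Y. Hamedani and N.~S. Aybat. A primal-dual algorithm with line search for general convex-concave saddle point problems. \emph{SIAM J. Optim.}, 31, 2021.

\bibitem{cqp} H.~Li, Y.~Huang, H.~Liu, D.~Ge, and Y.~Ye. GPU-accelerated conic quadratic programming with local linear convergence under strict complementarity. arXiv:2608.09159, 2026.

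\bibitem{lieder} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15, 2021.

\bibitem{abip} T.~Lin, S.~Ma, Y.~Ye, and S.~Zhang. An ADMM-based interior-point method for large-scale linear programming. \emph{Optim. Methods Softw.}, 36, 2021.

\bibitem{pdcs} Z.~Lin, Z.~Xiong, D.~Ge, and Y.~Ye. A technical note on the implementation and use of PDCS. arXiv:2603.15504, 2026.

\bibitem{cupdqpx} H.~Lu, Z.~Peng, and J.~Yang. cuPDQPx: A GPU-accelerated restarted Halpern PDHG for large-scale convex quadratic programming. arXiv:2610.38706, 2026.

\bibitem{luyang} H.~Lu and J.~Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144, 2024.

\bibitem{mot} R.~D.~C. Monteiro, J.~W. O'Neal, and T.~Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. \emph{SIAM J. Optim.}, 15, 2004.

\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

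\bibitem{nn} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{salim} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. \emph{AISTATS}, 2022.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.

\bibitem{vy} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.}, 74, 1996.

\bibitem{wang} A.~L. Wang, Y.~Lu, and F.~K{\i}l{\i}n\c{c}-Karzan. Implicit regularity and linear convergence rates for the generalized trust-region subproblem. \emph{SIAM J. Optim.}, 33, 2023.

\bibitem{xiong} Z.~Xiong and R.~M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942, 2024.

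\bibitem{xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022.

\bibitem{zhanglan} Z.~Zhang and G.~Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.

\end{thebibliography}
\end{document}
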